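\documentclass[prl,onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\pf}[1][Proof]{\noindent{\it #1.}\ }
\newcommand{\done}{\hfill$\square$\medskip}
\newcommand{\head}[1]{\vskip 0.3cm{\it #1}\ }

\begin{document}

\title{Universality of the Chinese Restaurant Process:\\
exact solution, condensation and a strong-disorder criterion\\
for independently growing classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study partitions whose classes grow one element at a time, as
independent copies of an arbitrary non-explosive process, and are founded
by any rule that makes their number asymptotic to a random multiple of
$e^{\lambda t}$. The Chinese Restaurant Process with positive discount is
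one such model. When classes are founded at a rate proportional to their
number, we show that the partition of the first $T$ elements has exactly
the law of a renewal partition, for every growth law and every $T$. For
general founding rules we give a necessary and sufficient condition for
condensation. Our main result concerns class sizes whose tail is regularly
varying with exponent $-\alpha$, $0<\alpha<1$. The shares of the classes
converge in law to the Pitman-Yor distribution $\PD(\alpha,0)$ under every
such founding rule if and only if a single class satisfies an explicit
strong-disorder condition. The number of classes then has Mittag-Leffler
fluctuations, and the limit is independent of the early history. In
particular, giving the tables of the Chinese Restaurant Process any bounded
random fitness with no atom at its maximum leads to $\PD(\alpha,0)$, with a
shifted $\alpha$ and no memory of the parameter $\theta\ge0$.
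\end{abstract}

\maketitle

Class sizes distributed as $k^{-\gamma}$ with $1<\gamma<2$ are reported in
linguistic, social and genomic data \cite{Newman,BZCB}. The reference model
for them is the Pitman-Yor, or Chinese Restaurant Process (CRP)
\cite{PY97,Pitman}. Bassetti, Zarei, Cosentino Lagomarsino and Bianconi
\cite{BZCB} singled out three of its features. A few classes hold a finite
fraction of the $T$ elements. The number $N$ of classes does not
self-average. At given $N$, the size distribution has a cutoff that depends
on $N/T^{\gamma-1}$ and can carry a bump. Their calculation rests on
exchangeability, which is lost if the classes are heterogeneous or the
attachment rule is modified. This leaves open which of these features
belong to growth with $\gamma<2$, and which belong to one solvable model.

Earlier results concern classes that grow exponentially. In models of tumor
growth, clones founded by a Poisson process of exponentially increasing
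rate have sizes that approach the jumps of a stable subordinator. This was
shown for fixed growth rates and for bounded random rates with a regular
density \cite{Durrett}; see also \cite{NA}. Dereich, Mailler and M\"orters
\cite{DMM} and Mailler, M\"orters and Senkevich \cite{MMS} allow founding
times that depend on the classes. They obtain Poisson limits for the
largest classes at a given clock time, for bounded fitness in the Weibull
class or in a smooth part of the Gumbel class. Bj\"ornberg, Mailler,
M\"orters and Ueltschi \cite{BMMU} add fitness to the one-parameter CRP
and, under extreme-value assumptions, find that one table takes almost
everything.

In this Letter we keep the assumption of \cite{MMS} on the founding times,
and let the classes be independent copies of an arbitrary growth process.
First, we solve the model exactly at finite $T$ for one founding rule,
Yule's. Second, we show that the size distribution alone decides whether
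there is condensation. Third, for regularly varying size distributions with
$1<\gamma<2$, we find the necessary and sufficient condition under which
the Pitman-Yor law appears whatever the founding rule. This is our main
result, Theorem~\ref{main}. Finally, we show that the anomalous cutoff of
\cite{BZCB} appears under the same condition. The proofs compare every rule
with Yule's, through an exact identity for the effect of shifting the
founding time of one class.

\head{General considerations.}
We speak of tables and customers. A \emph{history} is a random sequence of
finite times $0=H(1)<H(2)<\cdots$ tending to infinity, where $H(k)$ is the
age at which a table receives its $k$th customer. Its law is arbitrary. Let
$H_1,H_2,\ldots$ be independent copies. Table $n$ opens at time $\tau_n$,
and its $k$th customer, denoted $(n,k)$, arrives at time $\tau_n+H_n(k)$.
Fix $\lambda>0$. A \emph{founding rule} is any sequence of real random
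variables $\tau_n$ such that
\begin{equation}
\tau_n-\lambda^{-1}\log n\quad\mbox{converges almost surely to a finite
limit.}
\label{rule}
\end{equation}
The $\tau_n$ may depend on the histories in any way. List the customers in
order of arrival, breaking ties arbitrarily. Among the first $T$, let
$k_n(T)$ be the number at table $n$ and $N(T)$ the number of occupied
tables. Let $\w(T)=(w_1\ge w_2\ge\cdots)$ be the ranked shares $k_n(T)/T$.

Seating rules in discrete time are included by running every move at a rate
equal to its weight. In the CRP a table of size $k$ has weight $k-\alpha$
and a new table has weight $\theta+\alpha N$. For $\alpha>0$, (\ref{rule})
then holds with $\lambda=\alpha$, as we check below in greater generality.
Condition (\ref{rule}) also holds if, starting from one table, each table
founds new ones at a rate that depends on its own past and lies between two
positive constants. This is a case of Nerman's law of large numbers for
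general branching processes \cite{Nerman}, with $\lambda$ the Malthusian
parameter.

Let $X$ be the size of a table at an independent exponential age of rate
$\lambda$. Its tail, mass function and truncated mean are
\begin{equation}
G(k)=\Pp(X\ge k)=\E\,e^{-\lambda H(k)},\qquad F(k)=G(k)-G(k+1),\qquad
\mu(k)=\sum_{j=1}^kG(j)=\E\min(X,k).
\end{equation}
When $N$ tables are open, table $\lfloor xN\rfloor$ has age close to
$\lambda^{-1}\log(1/x)$. By the law of large numbers, $F(k)$ is therefore
the limiting fraction of tables of size $k$.

We say that $F$ has \emph{index} $\alpha\in[0,1]$ if $\mu$ is regularly
varying with exponent $1-\alpha$. By Karamata's theorems \cite{BGT} this is
equivalent to
\begin{equation}
kG(k)/\mu(k)\to1-\alpha ,
\label{karamata}
\end{equation}
and, for $\alpha<1$, to regular variation of $G$ with exponent $-\alpha$. A
law $F(k)\sim ck^{-\gamma}$ has index $\min(\gamma-1,1)$. For
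$0<\alpha<1$ we put
\begin{equation}
s(T)=\Gamma(1-\alpha)\,G(T)\,N(T).
\end{equation}
In the CRP this is asymptotic to the variable $s=N/T^\alpha$ of
\cite{BZCB}.

Let $\xi$ be the stable subordinator with
$\E e^{-z\xi_s}=e^{-sz^\alpha}$, and let $s_*$ be the time at which it
passes level $1$. Let $\w_*$ be the ranked list of its jumps before $s_*$,
together with $1-\xi_{s_*-}$. Then $s_*$ has the Mittag-Leffler law and
$\w_*$ has the law $\PD(\alpha,0)$. The pair is distributed as the limit of
$(s(T),\w(T))$ in the CRP with $\theta=0$ \cite{PY92,PY97,Pitman}.

The variable that controls universality is
\begin{equation}
M_k=e^{-\lambda H(k)}/G(k),\qquad \E M_k=1 .
\end{equation}
Borrowing a term from directed polymers \cite{Comets}, we say that there is
\emph{strong disorder} if $M_k\to0$ in probability. It is enough that the
time needed to reach size $k$ spreads out:
\begin{equation}
\sup_x\Pp(|H(k)-x|\le1)\to0 .
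\label{spread}
\end{equation}
Indeed $\Pp(M_k>\delta)\le\delta+\Pp(\delta<M_k\le1/\delta)$, and the last
event confines $H(k)$ to an interval of fixed length. A related alternative
decides whether a hub keeps its lead in preferential attachment networks
\cite{DM}.

\head{With Yule's founding rule every growth law is exactly solvable.}
Let $\Gamma_1<\Gamma_2<\cdots$ be a unit Poisson process independent of the
histories, and put $\sigma_n=\lambda^{-1}\log\Gamma_n$. The ratios
$\Gamma_n/\Gamma_{n+1}$ are independent Beta$(n,1)$ variables, so the gaps
$\sigma_{n+1}-\sigma_n$ are independent exponentials of rates $\lambda n$.
This is the classical representation \cite{Kendall} of \emph{Yule's rule},
under which new tables open at rate $\lambda N$. For this rule we write
$y_n(T)$ instead of $k_n(T)$, and $Y_n(t)$ for the size of table $n$ at
clock time $t$.

The pairs $(\sigma_n,H_n)$ form a Poisson process $\Pi$ of intensity
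$\lambda e^{\lambda\sigma}d\sigma\,\Pp(dH)$. At time $t$ there is a Poisson
number of open tables, with mean $e^{\lambda t}$. In random order their
ages are independent exponentials of rate $\lambda$, so their sizes are
independent with law $F$. In particular
\begin{equation}
\E\sum_n\min(Y_n(t),k)=e^{\lambda t}\mu(k).
\label{trunc}
\end{equation}
We use the Mecke formula \cite{LP}: for measurable $\Psi\ge0$,
\begin{equation}
\E\sum_n\Psi\big(\sigma_n,H_n;\Pi\setminus\{(\sigma_n,H_n)\}\big)
=\int\!\!\int\E\,\Psi(\sigma,H;\Pi)\,\lambda e^{\lambda\sigma}d\sigma\,
\Pp(dH).
\label{mecke}
\end{equation}

Let $S_n=X_1+\cdots+X_n$ be a random walk with step law $F$, and let $N$ be
the first $n$ with $S_n\ge T$. The \emph{renewal partition} of $T$ is
$(X_1,\ldots,X_{N-1},T-S_{N-1})$.

\begin{theorem}\label{exact}
Take any history law and Yule's rule. List the table sizes after $T$
customers, with the table of customer $T$ last and the others in uniformly
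random order. This list has the law of the renewal partition of $T$:
\begin{equation}
P(k_1,\ldots,k_N)=F(k_1)\cdots F(k_{N-1})\,G(k_N)\,\delta_{T,\sum_ik_i}.
\label{law}
\end{equation}
Let $t$ be the arrival time of customer $T$. Given the list,
$\omega=e^{\lambda t}$ has the Gamma$(N,1)$ law, and the history of the
last table is independent of $\omega$ and has law $M_{k_N}\Pp(dH)$.
\end{theorem}

\pf Almost surely there are no ties. Apply (\ref{mecke}) to the table of
customer $T$, and change variable from $\sigma$ to $t=\sigma+H(k_N)$. The
intensity becomes $e^{-\lambda H(k_N)}\Pp(dH)\,d\omega$. At time $t$ the
other tables must be $N-1$ in number, with sizes $k_1,\ldots,k_{N-1}$. For
$\sum_ik_i=T$ the joint law is therefore
\[
\Big[G(k_N)\prod_{i<N}F(k_i)\Big]\;
\Big[\frac{\omega^{N-1}e^{-\omega}}{(N-1)!}\,d\omega\Big]\;
\Big[M_{k_N}\Pp(dH)\Big].
\]
The last two factors are probability measures. \done

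All tables grow at once, yet at each fixed $T$ the partition looks as if
they had been filled one after another. The histories enter only through
$F$, much as in the insensitivity of symmetric queues \cite{Kelly}. Every
positive $F$ occurs: take the attachment rate $\lambda G(k+1)/F(k)$ at size
$k$. For the CRP with $\theta=0$ the renewal description is known
\cite{Pitman97}.

\begin{corollary}\label{yule}
Under Yule's rule, if $F$ has index $\alpha\in(0,1)$, then
$(s(T),\w(T))\to(s_*,\w_*)$ in law in $\mathbb R\times\ell^1$. If $F$ has
index $0$, then $w_1(T)\to1$ in probability.
\end{corollary}

\pf Put $r_T=1/[\Gamma(1-\alpha)G(T)]$. By the stable invariance principle
\cite{Skorokhod}, $S_{\lfloor sr_T\rfloor}/T$ converges to $\xi_s$ in the
Skorokhod $J_1$ topology. Almost surely $\xi_{s_*-}<1<\xi_{s_*}$. Hence the
passage time, the undershoot and the ranked earlier jumps converge jointly.
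The limiting shares sum to one, so the convergence holds in $\ell^1$. For
index $0$, the steps before the first step of size at least $T$ have total
mean $[\mu(T)-TG(T)]/G(T)$, which is $o(T)$ by (\ref{karamata}). \done

To reach other rules we perturb Yule's rule one table at a time. For real
$u$, let $y_n^u(T)$ be the number of customers of table $n$ among the first
$T$ when $\sigma_n$ is replaced by $\sigma_n-u$ and all other tables are
left alone. It is nondecreasing in $u$ and in $T$.

\begin{lemma}\label{shift}
For every measurable $\psi\ge0$,
\[
\E\sum_n\psi\big(\sigma_n-u,\,y_n^u(T)\big)
=e^{\lambda u}\,\E\sum_n\psi\big(\sigma_n,\,y_n(T)\big).
\]
In particular $\E\sum_ny_n^u(T)=e^{\lambda u}T$.
\end{lemma}

\pf Write both sides by (\ref{mecke}), and substitute $\sigma'=\sigma-u$ on
the left. This multiplies the intensity by $e^{\lambda u}$. \done

\head{Condensation is decided by the size distribution alone.}
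The estimate of the largest table in \cite{BZCB} suggests that $\gamma<2$
forces condensation. The following criterion confirms this in our setting.

\begin{theorem}\label{cond}
For every history law and every founding rule, $w_1(T)\to0$ in probability
if and only if $F$ has index $1$. If $F$ has index $\alpha<1$, the
condensation is complete:
\[
\lim_{\varepsilon\to0}\limsup_{T\to\infty}\
\E\sum_iw_i(T)\one\{w_i(T)\le\varepsilon\}=0 .
\]
\end{theorem}

\pf Under Yule's rule, let $A_m$ be the size of the table of customer $m$
just after that customer arrives. Put $v(j)=\sum_{n\ge0}\Pp(S_n=j)$. By
Theorem~\ref{exact},
\begin{equation}
\Pp(A_m=k)=G(k)\,v(m-k),\qquad
U(T):=\E N(T)=\sum_{j<T}v(j)\le\frac{2T}{\mu(T)} .
\label{age}
\end{equation}
The inequality is Wald's identity applied to
$\sum_{i\le N}\min(X_i,T)\le2T$. A table has at least $k$ customers exactly
when it has received its $k$th, so
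$\E\#\{n:y_n(T)\ge k\}=\sum_{m\le T}\Pp(A_m=k)\le G(k)U(T)$.

Now take any rule, and build the Yule system from the same histories. Since
$\Gamma_n/n\to1$, the differences $\tau_n-\sigma_n$ converge. The event
$\mathcal C_L=\{\sup_n|\tau_n-\sigma_n|<L/2\}$ thus has probability close
to one for large $L$. On $\mathcal C_L$, whoever precedes $(n,k)$ in the
Yule system with table $n$ advanced by $L$ also precedes $(n,k)$ in the
given system. Hence $k_n(T)\le y_n^L(T)$, and Lemma~\ref{shift} gives
\begin{equation}
\E\big[\#\{n:k_n(T)\ge k\};\,\mathcal C_L\big]\le
2e^{\lambda L}\,T\,G(k)/\mu(T).
\label{count}
\end{equation}
For index $1$ and $k=\lceil\varepsilon T\rceil$, the right side tends to
zero by (\ref{karamata}), so $w_1\to0$. For index $\alpha<1$, sum
(\ref{count}) over $k\le\varepsilon T$. The expected share of the tables
with at most $\varepsilon T$ customers is then at most
$\Pp(\mathcal C_L^c)+2e^{\lambda L}\varepsilon^{1-\alpha}+o(1)$. Let
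$\varepsilon\to0$ and then $L\to\infty$.

Finally, suppose that $F$ does not have index $1$. Then
$kG(k)\ge c\mu(k)$ for some $c>0$ and infinitely many $k$. For such $k$
define $t$ by $e^{\lambda t}G(k)=2$, and fix $L$ with
$\Pp(\mathcal C_L)\ge3/4$. With probability $1-e^{-2}>3/4$, some
$Y_n(t)\ge k$. If $\mathcal C_L$ also holds, a table of the given system
reaches size $k$ by time $t+L/2$. When this first happens, the number of
customers is at most $\sum_n\min(Y_n(t+L),k)$. By (\ref{trunc}) this sum
has mean at most $2e^{\lambda L}k/c$. Markov's inequality shows that, with
probability at least $1/4$, some table holds $k$ of the first
$\lceil8e^{\lambda L}k/c\rceil$ customers. So $w_1\not\to0$. \done

\head{Strong disorder is necessary and sufficient for universality.}
Unlike condensation itself, the law of the condensate can depend on the
founding rule. In the CRP it depends on $\theta$. The next theorem says
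when this dependence disappears.

\begin{theorem}\label{main}
(a) Assume strong disorder and take any founding rule. Then $\w(T)$
converges in law, coordinatewise, if and only if $F$ has an index $\alpha$.
The limit is $(1,0,0,\ldots)$ for $\alpha=0$, it is $\PD(\alpha,0)$ for
$0<\alpha<1$, and it is $(0,0,\ldots)$ for $\alpha=1$.

(b) Assume strong disorder and index $\alpha\in(0,1)$. For every founding
rule, $(s(T),\w(T))\to(s_*,\w_*)$ in law in $\mathbb R\times\ell^1$. The
same limit holds conditionally on any fixed event of positive probability.
Almost surely, $\liminf s(T)=0$ and $\limsup s(T)=\infty$.

(c) Assume index $\alpha\in(0,1)$, and suppose that strong disorder fails.
Take Yule's rule and give the first table a sufficiently large constant
head start. Then $\w(T)$ does not converge in law to $\PD(\alpha,0)$.
\end{theorem}

The proof has two steps. Under strong disorder the oldest tables lose their
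share. Once they have lost it, the founding rule has no effect on the
shares, even table by table. Neither statement needs any regularity of $F$.

\begin{lemma}\label{founders}
Under strong disorder, $y_n^L(T)/T\to0$ in probability for all fixed $n$
and $L$.
\end{lemma}

\pf In the Yule system, let $\sigma^{(T)}$ be the opening time of the table
of customer $T$. We first show that $\sigma^{(T)}\to\infty$ in probability.
Write $A=A_T$ and $N=N(T)$, and evaluate $M_A$ on the history of that
table. With $\omega$ as in Theorem~\ref{exact},
\begin{equation}
e^{\lambda\sigma^{(T)}}=\frac{\omega}{N}\cdot NG(A)\cdot M_A .
\label{three}
\end{equation}
Fix $\delta<1/e$ and $B>0$. Given $N$, the first factor is at most $\delta$
with probability at most $(\delta N)^N/N!\le e\delta$.

For the second factor use the renewal partition. For $n\le N$ put
$h_n=G(T-S_{n-1})$. This is the conditional probability, given the first
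$n-1$ steps, that $N=n$. It is nondecreasing in $n$, and $h_N=G(A)$. Hence
\[
\Pp\big(NG(A)\le\delta\big)=\E\sum_{n\le N}h_n\one\{nh_n\le\delta\}
\le\delta ,
\]
because the sum is at most $rh_r$, where $r$ is the last index that
contributes.

For the third factor, Theorem~\ref{exact} gives
$\Pp(M_A\le x\,|\,A=k)=\E[M_k;M_k\le x]$. For $x=\delta$ this is at most
$\delta$. For $x=B$ it tends to zero as $k\to\infty$, by strong disorder
and bounded convergence. Choose $k_0$ so that it is at most $\delta$ for
$k>k_0$.

Outside an event of probability $(e+3)\delta$, the product (\ref{three}) is
thus at least $\delta^2B$ when $A>k_0$, and at least $\delta^2NG(k_0)$ when
$A\le k_0$. Now $N\to\infty$ in probability, since every $S_n$ is finite.
As $B$ and $\delta$ are arbitrary, $\sigma^{(T)}\to\infty$ in probability.

By Lemma~\ref{shift}, for every $b$,
\[
\E\sum_ny_n^L(T)\one\{\sigma_n\le b\}
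=e^{\lambda L}\sum_{m\le T}\Pp\big(\sigma^{(m)}\le b-L\big)=o(T).
\]
For fixed $n$, $\Pp(\sigma_n>b)\to0$ as $b\to\infty$, and the lemma
follows. \done

\begin{lemma}\label{stable}
Assume strong disorder. Build an arbitrary founding rule and Yule's rule on
the same histories. Then
\[
\frac1T\sum_n|k_n(T)-y_n(T)|\to0\quad\mbox{in probability.}
\]
If $F$ has index in $(0,1)$, the difference between the two values of
$s(T)$ also tends to zero in probability. Both statements remain true if
finitely many $\tau_n$ equal $+\infty$.
\end{lemma}

\pf A common shift of all $\tau_n$ does not change the order of arrivals,
so we may assume that $d_n=\tau_n-\sigma_n\to0$. Fix $u\in(0,1/2)$ and put
$T_\pm=T\pm\lfloor uT\rfloor$. Choose $K$ and then $L>0$ so that, with
probability at least $1-u$,
\begin{equation}
|d_n|<u/2\ \mbox{ for } n>K,\qquad d_n>u/2-L\ \mbox{ for } n\le K .
\label{close}
\end{equation}
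Call the first $K$ tables old and the others young. By
Lemma~\ref{founders}, with probability tending to one,
\begin{equation}
\sum_{n\le K}y_n(T_+)\le\sum_{n\le K}y_n^L(T_+)\le\lfloor uT\rfloor .
\label{old}
\end{equation}
We work on the event where (\ref{close}) and (\ref{old}) hold. Put $u_n=L$
for old tables and $u_n=u$ for young ones.

We claim that $k_n(T)\le y_n^{u_n}(T_+)$ for every $n$. Let $(n,k)$ be
among the first $T$ customers of the given system. Consider the Yule system
with table $n$ advanced by $u_n$. If a customer of a young table $m\ne n$
precedes $(n,k)$ there, it also does so in the given system, because
$d_m-d_n<u_n$. So fewer than $T$ predecessors of $(n,k)$ sit at table $n$
or at young tables. If $(n,k)$ were not among the first $T_+$ customers,
more than $\lfloor uT\rfloor$ of these would sit at old tables other than
$n$. Advancing table $n$ can only lower the counts of the other tables, so
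this contradicts (\ref{old}). The claim follows. Together with (\ref{old}),
it shows that old tables hold at most $\lfloor uT\rfloor$ of the first $T$
customers of the given system.

Next, $k_n(T)\ge y_n^{-u}(T_-)$ for every young $n$. Let $(n,k)$ be among
the first $T_-$ customers of the Yule system with table $n$ delayed by $u$.
By (\ref{close}), fewer than $T_-$ of its predecessors in the given system
sit at young tables. If it were not among the first $T$ there, old tables
would hold more than $T-T_-=\lfloor uT\rfloor$ of those, which we have just
excluded.

For young $n$, both $k_n(T)$ and $y_n(T)$ therefore lie between
$y_n^{-u}(T_-)$ and $y_n^u(T_+)$. Thus
\begin{equation}
\sum_n|k_n(T)-y_n(T)|\le2uT+\sum_n\big[y_n^u(T_+)-y_n^{-u}(T_-)\big].
\label{sandwich}
\end{equation}
The last sum is nonnegative. By Lemma~\ref{shift} its mean is
$e^{\lambda u}T_+-e^{-\lambda u}T_-=O(u)T$. Markov's inequality and
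$u\to0$ prove the first statement.

For the second, replace each size in this argument by the indicator that it
is positive. The old tables contribute at most $K$, and the sum that bounds
the rest has mean $e^{\lambda u}U(T_+)-e^{-\lambda u}U(T_-)$. The renewal
function $U$ is regularly varying with exponent $\alpha$
\cite[Sec.~8.6]{BGT}, and $G(T)U(T)$ is bounded by (\ref{age}) and
(\ref{karamata}). After multiplication by $G(T)$ the mean is
$O(u)+o(1)$, and we conclude in the same way. No upper bound on $d_n$ was
used for old tables, so finitely many $\tau_n$ may be infinite. \done

\pf[Proof of Theorem~\ref{main}]
(a) If $F$ has an index, the limits follow from Lemma~\ref{stable},
Corollary~\ref{yule} and Theorem~\ref{cond}. For the converse we use the
generating-function method of the Dynkin-Lamperti theorem
\cite[Sec.~8.6]{BGT}. Suppose that $\w(T)$ converges in law. Since
$w_i\le1/i$, the function $\sum_iw_i^2$ is continuous for coordinatewise
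convergence, so its mean tends to some $c\in[0,1]$. By Lemma~\ref{stable}
the same holds under Yule's rule. There
$\sum_ny_n(T)[y_n(T)+1]/2=\sum_{m\le T}A_m$, so
$\sum_{m\le T}\E A_m=cT^2/2+o(T^2)$. Summation by parts gives
\begin{equation}
(1-z)^2\sum_{m\ge1}z^m\,\E A_m\to c\qquad(z\uparrow1).
\label{abel}
\end{equation}
Let $\hat G(z)=\sum_{k\ge1}G(k)z^k$ and $\hat v(z)=\sum_{j\ge0}v(j)z^j$. By
(\ref{age}), $\hat G\hat v=z/(1-z)$ and $\sum_mz^m\E A_m=z\hat G'\hat v$.
So (\ref{abel}) says that $(1-z)\hat G'(z)/\hat G(z)\to c$. It follows that
$\hat G(1-1/x)$ is regularly varying in $x$ with exponent $c$. By
Karamata's Tauberian theorem so is $\mu$, and $F$ has index $1-c$.

(b) The convergence follows from Lemma~\ref{stable} and
Corollary~\ref{yule}. Write $\Xi_T=(s(T),\w(T))$. Let $\Xi_T^K$ be the same
pair for the rule with $\tau_n=\infty$ for $n\le K$ and
$\tau_n=\lambda^{-1}\log n$ for $n>K$, with ties broken by table number. It
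is a function of $(H_n)_{n>K}$, and Lemma~\ref{stable} gives
$\Xi_T-\Xi_T^K\to0$ in probability. For an event $\mathcal E$ and a bounded
Lipschitz function $\phi$ we obtain
\[
\E[\one_{\mathcal E}\,\phi(\Xi_T)]
=\E\big[\Pp(\mathcal E\,|\,H_1,H_2,\ldots)\,\phi(\Xi_T^K)\big]+o(1).
\]
For large $K$, the conditional probability is close in $L^1$ to
$\Pp(\mathcal E\,|\,H_1,\ldots,H_K)$, which is independent of $\Xi_T^K$.
The left side therefore tends to $\Pp(\mathcal E)\,\E\phi(s_*,\w_*)$. This
is the conditional statement.

Now let $I\subset(0,\infty)$ be an open interval, so that
$\Pp(s_*\in I)>0$. If the event $\{s(T)\notin I\mbox{ for all }T\ge T_0\}$
had positive probability, conditioning on it would contradict what we have
proved. So $s(T)$ almost surely visits every rational interval infinitely
often.

(c) There are $\delta>0$ and infinitely many $T$ with
$\Pp(M_T>\delta)>\delta$. Choose $\varepsilon>0$ so that $\PD(\alpha,0)$
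gives the closed set $\{w_1\ge1-\varepsilon\}$ probability less than
$\delta/4$. Take $\tau_1=\sigma_1-L$ and $\tau_n=\sigma_n$ for $n\ge2$. For
these values of $T$, define $t$ by
$e^{\lambda t}=e^{-\lambda L}/[\delta G(T)]$.

With probability at least $(1-e^{-1})\delta>\delta/2$, we have
$\sigma_1\le0$ and the first history satisfies $M_T>\delta$. Then
$\tau_1+H_1(T)\le t$, so customer $T$ has arrived by time $t$. The other
tables hold at most $\sum_n\min(Y_n(t),T)$ of the first $T$ customers. By
(\ref{trunc}) and (\ref{karamata}), the mean of this sum is asymptotic to
$e^{-\lambda L}T/[\delta(1-\alpha)]$. For large $L$ and all large $T$, the
sum exceeds $\varepsilon T$ with probability at most $\delta/4$. Hence
$\Pp(w_1(T)\ge1-\varepsilon)\ge\delta/4$ for infinitely many $T$, which
rules out convergence to $\PD(\alpha,0)$. \done

In the CRP, $s(T)$ converges almost surely, and each realization keeps its
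own value. Under strong disorder the lack of self-averaging is of another
kind. The law of $s(T)$ converges, but each realization returns forever to
every range of values.

\head{The CRP with fitness.}
Give the tables independent, identically distributed fitnesses $\eta_i>0$,
in the spirit of \cite{BB,BMMU}. Start from one customer, and seat each new
one with probabilities
\begin{equation}
p_i=\frac{\eta_i(k_i-a)}{\theta+\sum_j\eta_jk_j},\qquad
p_{N+1}=\frac{\theta+a\sum_{j\le N}\eta_j}{\theta+\sum_j\eta_jk_j},
\label{fit}
\end{equation}
where $0<a<1$ and $\theta\ge0$. For $\eta\equiv1$ this is the CRP with
parameters $(a,\theta)$.

\begin{corollary}\label{fitness}
Assume $\E\eta^2<\infty$, and let $\eta_{\max}\le\infty$ be the essential
supremum of $\eta$. Then $F$ has index $\alpha=a\,\E\eta/\eta_{\max}$, and
strong disorder holds if and only if $\Pp(\eta=\eta_{\max})=0$. In that
case, for every $\theta\ge0$, the conclusions of Theorem~\ref{main}(b) hold
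if $\eta$ is bounded, and $w_1(T)\to1$ in probability if $\eta$ is
unbounded.
\end{corollary}

\pf Run each move at the rate given by its numerator, and put
$\lambda=a\E\eta$. Then $\tau_{n+1}-\tau_n=E_n/R_n$, with independent unit
exponentials $E_n$ and
$R_n=\theta+a\sum_{j\le n}\eta_j=\lambda n+O(n^{2/3})$ almost surely. Both
$\sum_n(E_n-1)/R_n$ and $\sum_n[1/R_n-1/(\lambda n)]$ converge almost
surely, so (\ref{rule}) holds.

The history is $H(k)=V_k/\eta$, where $V_k=\sum_{j<k}E'_j/(j-a)$ for
further independent unit exponentials. The difference $V_k-\log k$
converges almost surely. We have $G=\E G_\eta$, with
\[
G_\eta(k)=\prod_{j=1}^{k-1}\frac{j-a}{j-a+\lambda/\eta}
\sim c(\eta)\,k^{-\lambda/\eta},\qquad c(\eta)>0 .
\]
Each factor increases with $\eta$. If $\eta_0<\eta_1<\eta_{\max}$, then
$G\ge\Pp(\eta>\eta_1)G_{\eta_1}$, so $G_{\eta_0}=o(G)$. Fitnesses up to
$\eta_0$ therefore contribute a vanishing part of $G$. For $r>1$, the ratio
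$G_\eta(\lfloor rk\rfloor)/G_\eta(k)$ increases with $\eta$ and tends to
$r^{-\lambda/\eta}$. The limit points of $G(\lfloor rk\rfloor)/G(k)$ thus
lie between $r^{-\lambda/\eta_0}$ and $r^{-\lambda/\eta_{\max}}$. Letting
$\eta_0\uparrow\eta_{\max}$ gives the index.

If there is no atom at $\eta_{\max}$, then
$\E[M_k|\eta]=G_\eta(k)/G(k)\to0$ almost surely, which gives strong
disorder. If there is an atom, then
$G(k)\le G_{\eta_{\max}}(k)=O(k^{-\alpha})$, and $\liminf M_k>0$ on the
event $\{\eta=\eta_{\max}\}$. Theorem~\ref{main} gives the rest. \done

No extreme-value assumption is needed, and the spread of the fitness can be
as small as we like. With $\eta$ uniform on $(1-\varepsilon,1)$ the limit
is $\PD(a-a\varepsilon/2,\,0)$ for every $\varepsilon\in(0,1)$. At
$\varepsilon=0$ it is $\PD(a,\theta)$.

Fitness that fluctuates in time has the same effect. Let each table grow at
rate $\eta(t)(k-a)$, where $\eta(t)$ is its own irreducible Markov chain on
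finitely many positive values, at least two. Let $Q$ be the generator,
$\pi$ the initial law and $D$ the diagonal matrix of values. Now
$\int_0^{H(k)}\eta(t)\,dt=V_k$. By the central limit theorem for the chain,
$H(k)$ has nondegenerate Gaussian fluctuations of order $\sqrt{\log k}$, so
(\ref{spread}) holds. The Feynman-Kac formula gives
$G(k)=\E[\pi e^{V_kD^{-1}(Q-\lambda)}\one]$. By the Perron-Frobenius
theorem, $G(k)\sim ck^{-\beta}$, where $-\beta<0$ is the leading eigenvalue
of $D^{-1}(Q-\lambda)$. If $\beta<1$, the shares converge in law to
$\PD(\beta,0)$ under every founding rule.

\head{Conditioned ensemble and the finite-size cutoff.}
As in \cite{BZCB}, let $F(k,N,T)$ be the probability that a uniformly
chosen table has size $k$, given $N(T)=N$. Let $f_\alpha$ be the density of
$\xi_1$, and define
\begin{equation}
q(x,s)=\frac{f_\alpha\big((1-x)s^{-1/\alpha}\big)}{f_\alpha(s^{-1/\alpha})}.
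\label{q}
\end{equation}
This ratio is familiar from the CRP conditioned on its diversity
\cite[Chap.~4]{Pitman}. Let $Z_{N,T}=\Pp(S_N=T)$. The zero-range process
with weights $F$, $N$ sites and $T$ particles has the canonical law
$\prod_iF(k_i)/Z_{N,T}$ \cite{EH}. Its relation to renewal partitions is
discussed in \cite{Godreche}.

\begin{theorem}\label{cutoff}
Let $0<\alpha<1$.

(a) Take Yule's rule and any history law with $F>0$ and
$kF(k)/G(k)\to\alpha$. Let $T\to\infty$ with $N=o(T)$. Given $N(T)=N$, the
sizes in random order follow the canonical zero-range law, up to a factor
$1+o(1)$ that is uniform over configurations. If moreover
$\Gamma(1-\alpha)G(T)N\to s\in(0,\infty)$ and $k/T\to x\in[0,1]$, then
$F(k,N,T)/F(k)\to q(x,s)$.

(b) Take any founding rule, and assume strong disorder and index $\alpha$.
For compact intervals $I\subset(0,\infty)$ and $J\subset(0,1)$,
\[
\E\big[\#\{n:k_n(T)/T\in J\};\,s(T)\in I\big]\to
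\E\Big[\int_J\frac{\alpha s_*\,q(x,s_*)}{\Gamma(1-\alpha)\,x^{1+\alpha}}\,
dx;\ s_*\in I\Big].
\]
\end{theorem}

\pf (a) The hypothesis implies that $F$ has index $\alpha$. Symmetrizing
(\ref{law}) gives a weight proportional to
\[
\prod_{i=1}^NF(k_i)\cdot\sum_{i=1}^N\frac{G(k_i)}{F(k_i)} .
\]
For each $\varepsilon>0$ there is $C_\varepsilon$ with
$|G(k)/F(k)-k/\alpha|\le\varepsilon k+C_\varepsilon$ for all $k$. The sum
therefore differs from $T/\alpha$ by at most
$\varepsilon T+C_\varepsilon N$, whatever the configuration. This proves
the first assertion, and gives
\[
F(k,N,T)=(1+o(1))\,F(k)\,Z_{N-1,T-k}/Z_{N,T}.
\]
The law $F$ is aperiodic and lies in the domain of attraction of $\xi_1$.
By Gnedenko's local limit theorem \cite{GK},
$TZ_{N,j}-s^{-1/\alpha}f_\alpha(s^{-1/\alpha}j/T)\to0$ uniformly in $j$,
and likewise with $N-1$ in place of $N$. This yields (\ref{q}).

(b) The quantity under the expectation is a bounded function of
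$(s(T),\w(T))$. It is almost surely continuous at $(s_*,\w_*)$, because
$s_*$ and the entries of $\w_*$ have no atoms. By Theorem~\ref{main}(b) and
Corollary~\ref{yule}, the limit is the same as for the CRP with $\theta=0$.
Part (a) applies to that process, and holds uniformly on $J\times I$
because it holds along all convergent sequences. Summing $NF(k,N,T)$ over
$k\in TJ$ gives the formula. \done

The density $f_\alpha$ is unimodal \cite{Yamazato}, so $q(x,s)$ exceeds one
for some $x$ exactly when $s^{-1/\alpha}$ lies beyond the mode. This is the
bump observed in \cite{BZCB}. Under the assumptions of
Theorem~\ref{cutoff} its shape depends on the model only through $\alpha$.

In conclusion, for independently growing classes founded according to
(\ref{rule}), a size distribution of index $\alpha\in(0,1)$ always produces
complete condensation. The statistics of the CRP with $\theta=0$ then
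appear for every growth law under Yule's rule, and they appear under every
founding rule precisely when the disorder is strong. These results do not
cover classes that lose elements, or founding processes with subexponential
corrections to (\ref{rule}), such as the condensed phase of the fitness
network of \cite{BB}. Conditioning on the exact value of $N$ has been
treated only for Yule's rule.

\end{document}
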